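# No Free Delivery Service, One Row at a Time

Claude

*Autonomous unpublished manuscript*

### A short proof of the epistemic limits of passive data collection

**Abstract.** Nickel (2024) showed that when data about a rank-$k$ world is collected passively from a social system, the expected number of nodes on which a model can be validated decays like a power of $k$. I give a shorter route to this theorem. A row with fewer than $k$ observations can be slid along a line without changing the data or exceeding rank $k$. Such a row is therefore large in most possible worlds, whereas an accurate risk estimate would force it to be bounded. The two steps use Gaussian elimination and a change of variables. No matrix completion theorem or Bregman projection is needed. The argument also dispenses with the original claim that the possible worlds form a vector space, which is false in general. It covers every coercive loss and gives a rate.

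## 1 Introduction

A test score is useful only if it says something about the risk on the population of interest. Passively collected data puts this link in doubt, since a few users or items account for most observations and the rest are barely seen. Nickel (2024, Theorem 1) turned this doubt into an impossibility theorem for all risk estimators.

The original proof first relates the connectivity of the sample graph to the isomeric condition of matrix completion. It invokes two results of Liu et al. (2019) to conclude that the worlds consistent with the data form a vector space. A volume computation then handles hypotheses inside that space. Hypotheses outside it need a Bregman projection and the generalized Pythagorean theorem (Dhillon and Tropp, 2008). The conclusion, however, involves only the degrees of single nodes, which suggests a question.

> **Research Question 1.** Can the failure of validation be seen directly in one poorly observed row?

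It can, and this gives a direct proof of the following result.

> **Theorem 1** (Informal; Nickel, 2024). Under a rank-$k$ assumption, validation fails at every node with fewer than $k$ observations. With power-law degrees, the expected fraction of valid nodes decays at least like a power of $k$.

Sections 2 and 3 fix the setting, and Section 4 derives the theorem from two lemmas. Sections 5 and 6 cover related work and consequences. The lemmas are proved in full in Supplements A and B. Supplement C shows that the shape of the balls used to define "uniform" is immaterial.

Nickel's statement and proof use different conventions for the degree tail and for the order of the arguments of the loss. I follow those of the proof. Supplement D shows that the theorem would be false under the others.

## 2 Passive data and possible worlds

Let $\mathcal X=\mathcal X_1\times\mathcal X_2$, with $|\mathcal X_i|=n_i$. A *world* is a real $n_1\times n_2$ matrix $f$. Its row $x$ is written $f_x$, and $|\cdot|$ is the Euclidean norm. Fix a rank $1\le k\le\min(n_1,n_2)$.

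The sampled pairs are the edges of a bipartite *sample graph* $\mathcal S$. The data $\mathcal D$ consists of the entries on $\mathcal S$ of a true world of rank at most $k$. The degree $\deg(x)$ may count repeated samples or not. All that matters is that node $x$ has at most $\deg(x)$ observed entries.

**Definition 1** (Possible worlds). The set $\mathcal F$ consists of all worlds of rank at most $k$ that agree with $\mathcal D$.

**Example 1** (A curved set of worlds). Let $k=1$ and $n_1=n_2=2$, and observe only $f_{11}=1$. Then
$$\mathcal F=\left\{\begin{pmatrix}1&a\\ b&ab\end{pmatrix}:a,b\in\mathbb R\right\}.$$
This is a saddle surface, although Nickel (2024, Lemma 1) asserts that it is a vector space. It is still a union of lines, obtained by fixing $a$ and varying $b$. The proof below uses these lines.

## 3 Test validity

Since $\mathcal F$ may be unbounded, Nickel defines the uniform distribution on it as a limit over growing balls. To do so on a curved set, we need its surface measure.

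The set $\mathcal F$ is defined by polynomial equations. Every such set is a finite disjoint union of smooth submanifolds (Bochnak et al., 1998, Proposition 2.9.10). If $d$ is their largest dimension, its $d$-dimensional Hausdorff measure $\mu$ inside a ball of radius $r$ is $O(r^d)$ (Loi and Phien, 2012, Example 4.3). Hence, for all large $r$, we may define
$$\mathcal F_r=\mathcal F\cap[-r,r]^{n_1\times n_2},\qquad \mathbb P_r(E)=\frac{\mu(E\cap\mathcal F_r)}{\mu(\mathcal F_r)}.$$
When $\mathcal F$ is flat, $\mu$ is the ordinary volume used by Nickel.

Let $\ell(y,z)\in[0,\infty]$ be a Borel loss for predicting $z$ when the label is $y$. The *risk* of a hypothesis $h$ under a target distribution $\mathsf T$ on $\mathcal X$ is
$$L^{\mathsf T}_{fh}=\sum_{(x,j)\in\mathcal X}\mathsf T(x,j)\,\ell(f_{xj},h_{xj}).$$

**Definition 2** (Coercive loss). The loss is *coercive* if, for each prediction $z$, we have $\ell(y,z)\to\infty$ as $|y|\to\infty$.

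Every scalar Bregman divergence $D_\varphi(y,z)=\varphi(y)-\varphi(z)-\varphi'(z)(y-z)$ is coercive. Here $\varphi$ is strictly convex and, as usual, equals $+\infty$ outside its domain. Indeed, $D_\varphi(\cdot,z)$ is convex, nonnegative, and zero only at $z$, so it grows at least linearly in both directions.

**Definition 3** (Test validity). Let $\epsilon>0$ and $0\le\delta<1$. A setting is $(\epsilon,\delta)$-*test-valid* if some hypothesis $h$ and some estimate $\theta\in\mathbb R_+$ satisfy
$$\liminf_{r\to\infty}\ \mathbb P_r\big(|\theta-L^{\mathsf T}_{fh}|\le\epsilon\big)\ge1-\delta .$$
Both $h$ and $\theta$ may depend on $\mathcal D$ in any way.

Nickel counts the nodes of valid subgraphs without defining validity for a single node. I use a generous definition, since a larger count makes the upper bound stronger.

**Definition 4** (Valid node). A *subsystem* is a product $\mathcal X_1'\times\mathcal X_2'\subseteq\mathcal X$ with at least $k$ nodes on each side, together with the data it contains. A node $x$ is *valid* if it belongs to a subsystem that is test-valid for some $\epsilon,\delta$ and some target giving positive weight to all pairs of the subsystem that contain $x$.

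This includes the uniform target on the whole system, on a subsystem, and on the row or column of $x$.

## 4 Test validity under passive data collection

The first lemma moves a poorly observed row while leaving the other rows fixed.

**Lemma 1** (Sliding a row). *Let $x\in\mathcal X_1$ have $\deg(x)<k$. For each $f\in\mathcal F$ there is a unit vector $v(f)\in\mathbb R^{n_2}$, depending only on the rows other than $x$, such that*
$$\Phi_t(f):=f+t\,e_x\,v(f)^{\top}\in\mathcal F\qquad\text{for all }t\in\mathbb R.$$
*Moreover, $\mathcal F$ splits into finitely many Borel pieces, on each of which $v$ is the restriction of a smooth function on an open set.*

*Proof sketch.* If the other rows span $k$ dimensions, some nonzero combination of them vanishes on the observed columns of row $x$. Otherwise, the rank bound does not constrain row $x$ at all. The full proof is in Supplement A. ∎

**Lemma 2** (One row prevents validation). *Let $x\in\mathcal X_1$ have $\deg(x)<k$. There is a constant $C_d$, depending only on $d$, such that for every $M>0$ and all large $r$,*
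$$\mathbb P_r\big(|f_x|\le M\big)\le C_d\,M/r. \tag{1}$$
*Consequently, if $\ell$ is coercive and $\mathsf T$ is positive on row $x$, then for all $h,\theta,\epsilon$,*
$$\mathbb P_r\big(|\theta-L^{\mathsf T}_{fh}|\le\epsilon\big)=O(1/r). \tag{2}$$
*By transposition, the same holds for columns.*

*Proof sketch.* A world with $|f_x|\le M$ can slide for time $r/2$ within $\mathcal F_r$, but its row has norm at most $M$ for time at most $2M$. On average, sliding shrinks volume by at most a constant factor. This gives (1). A bounded risk forces a bounded row, which gives (2). The full proof is in Supplement B. ∎

For the uniform target, (2) recovers Nickel's Lemma 2, because a graph fails to be $k$-connected in the sense of that paper exactly when some degree is below $k$. The main theorem follows by counting, as it does there.

**Theorem 1** (Test validity in complex social systems). *Let $\ell$ be a scalar Bregman divergence, or any other coercive loss. Suppose that the sample graph is random and that each $x\in\mathcal X_i$ has the degree tail*
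$$\mathbb P(\deg(x)\ge k)=u(k)k^{-\alpha_i}.$$
*Then the number $V_i$ of valid nodes in $\mathcal X_i$ under the rank-$k$ assumption satisfies*
$$\mathbb E[V_i]\le n_i\,u(k)\,k^{-\alpha_i}.$$

*Proof.* A node of degree less than $k$ has degree less than $k$ in every subsystem containing it. By (2), applied to each such subsystem, the node is not valid. Hence $V_i\le\sum_{x\in\mathcal X_i}\mathbf 1\{\deg(x)\ge k\}$ for every sample graph. Take expectations. ∎

## 5 Related work

The framework, Theorem 1, the limit over growing balls and the final degree count are due to Nickel (2024). So is the observation that validity requires an upper bound on the risk. I know of no other proof of the theorem. Averaging over possible worlds goes back to the no-free-lunch theorems (Wolpert, 1996).

The need for $k$ observations in each row and column is well known in matrix completion; see Meka et al. (2009) and Király et al. (2015). The closest statement to Lemma 1 is Theorem 3.2 of Liu et al. (2019), which gives infinitely many completions when the isomeric condition fails. Lemma 1 is an explicit form of this familiar obstruction, with the direction chosen independently of the moving row. Infinitely many completions do not by themselves give a probability bound, and Lemma 2 supplies that step.

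The proof of Lemma 2 uses the fact that a map of the form $f\mapsto f+tw(f)$ has a Jacobian determinant that is polynomial in $t$. I borrow this device from Milnor's (1978) proof of the hairy ball theorem.

## 6 Discussion

Validation fails because of one row, so the proof needs no description of $\mathcal F$ as a whole. The hypothesis, estimator, target and loss enter only through the number $M$ in (1). This removes both the projection and the distinction between $h\in\mathcal F$ and $h\notin\mathcal F$. Independence of the degrees and regular variation of their tail are not used either.

The only calculus in the proof deals with the curvature seen in Example 1. If $\mathcal F$ were a vector space, as the original proof supposes, $v$ could be taken constant. Then $\Phi_t$ would be a translation, and inequality (3) below would give (1) at once.

## Supplement A: Proof of Lemma 1 (Sliding a row)

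Let $N$ be the set of columns observed in row $x$, so that $|N|<k\le n_2$. Run Gaussian elimination on a copy of the other rows. Pivot only in columns of $N$, always taking the first available pivot. This produces at most $|N|$ pivot rows, and all remaining rows vanish on $N$.

- If some remaining row is nonzero, let $v$ be the first such row, normalized. It is a combination of the rows other than $x$, so adding $tv$ to row $x$ preserves the rank.
- Otherwise, the rows other than $x$ have rank less than $k$, so any change to row $x$ keeps the rank at most $k$. Let $v=e_j$ for the first $j\notin N$.

In both cases $v$ vanishes on $N$, so $\Phi_t(f)$ agrees with the data.

The procedure has finitely many branches, determined by which computed entries are zero. On each branch, $v$ is a fixed nonvanishing rational vector function divided by its norm. These branches are the required pieces. ∎

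## Supplement B: Proof of Lemma 2 (One row prevents validation)

Let $r\ge2M$ with $\mu(\mathcal F_r)>0$, and put $E=\{f\in\mathcal F_r:|f_x|\le M\}$. Since $v$ ignores row $x$, the map $\Phi_t$ is a bijection of $\mathcal F$ with inverse $\Phi_{-t}$.

For $0\le t\le r/2$ we have $\Phi_t(E)\subseteq\mathcal F_r$. A given world $g$ lies in $\Phi_t(E)$ only if $|g_x-tv(g)|\le M$, which confines $t$ to an interval of length at most $2M$. By Tonelli's theorem,
$$\int_0^{r/2}\mu(\Phi_t(E))\,dt\le 2M\,\mu(\mathcal F_r). \tag{3}$$

For a lower bound, use the change of variables formula: under an injective smooth map, the $d$-volume of the image of a Borel subset of a $d$-manifold is the integral of the Jacobian (Federer, 1969, §3.2). Apply it on each piece from Lemma 1. The derivative of $\Phi_t$ is the identity plus $t$ times a linear map. Restricting it to the tangent space at $f$ and projecting orthogonally back gives a $d\times d$ matrix $I+tA_f$. Projection does not increase volume, so
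$$\mu(\Phi_t(E))\ge\int_E|\det(I+tA_f)|\,d\mu(f).$$

Polynomials of degree at most $d$ form a finite-dimensional space, so there is $c_d>0$ with $\int_0^1|q(s)|\,ds\ge c_d|q(0)|$ for all of them. Take $q(s)=\det(I+\tfrac{rs}{2}A_f)$, for which $q(0)=1$, and integrate over $E$:
$$\int_0^{r/2}\mu(\Phi_t(E))\,dt\ge c_d\,\frac r2\,\mu(E). \tag{4}$$
Together, (3) and (4) give (1) with $C_d=4/c_d$.

Finally, $|\theta-L^{\mathsf T}_{fh}|\le\epsilon$ implies $\ell(f_{xj},h_{xj})\le(\theta+\epsilon)/\mathsf T(x,j)$ for every $j$. By coercivity, $|f_x|\le M$ for some $M$ independent of $f$ and $r$. Thus (1) gives (2). ∎

## Supplement C: Other balls

Theorem 1 remains true if cubes are replaced by the dilates $f_0+rK$ of any bounded Borel neighborhood $K$ of the origin, with any center $f_0$. This includes Frobenius balls.

Put $B_r=\mathcal F\cap(f_0+rK)$, and choose $a>1$ such that $\mathcal F_{r/a}\subseteq B_r\subseteq\mathcal F_{ar}$ for large $r$. If $\deg(x)<k$, then (1) gives
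$$\frac{\mu\{f\in B_r:|f_x|\le M\}}{\mu(B_r)}\le\frac{C_dM}{ar}\cdot\frac{\mu(\mathcal F_{ar})}{\mu(\mathcal F_{r/a})}.$$
The last ratio cannot tend to infinity. If it did, $\mu(\mathcal F_{a^{2j}})$ would grow faster than every exponential in $j$, contradicting $\mu(\mathcal F_r)=O(r^d)$. The left side therefore has lower limit zero, which rules out validity as before.

## Supplement D: Limitations

The following conventions are needed for the theorem to be true, whichever proof is used.

**The degree tail.** Nickel's statement writes $u(k)k^{-\alpha_i}$ for $\mathbb P(\deg(x)>k)$, while the proof uses it for $\mathbb P(\deg(x)\ge k)$. Under the strict convention, Theorem 1 gives, for $k\ge2$,
$$\mathbb E[V_i]\le n_i\,u(k-1)(k-1)^{-\alpha_i}.$$
For a regularly varying tail, this is $(1+o(1))\,n_iu(k)k^{-\alpha_i}$ as $k\to\infty$.

The shift cannot be removed. Let $k=1$, let all labels be $1$, and fix $n_2\ge2$. Sample row $x$ exactly $K_x$ times, cycling through the columns, where the $K_x$ are independent and $\mathbb P(K_x\ge j)=j^{-\alpha}$ for integers $j\ge1$. As $n_1\to\infty$, some row is fully observed with probability tending to one. The all-ones matrix is then the only possible world, and every node is valid. So $\mathbb E[V_1]/n_1\to1$, whereas $\mathbb P(\deg(x)>1)=2^{-\alpha}$.

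**The order of the arguments.** I place the label first in $D_\varphi$, as in the proof of Nickel's Proposition 1. The definition of risk in that paper places it second. Theorem 1 covers that order too whenever the resulting loss is coercive. This includes the squared, log, generalized KL and Itakura–Saito losses, with infinite loss for labels outside their domains.

For the remaining divergences, the invalidity claim is false. The function $y\mapsto D_\varphi(z,y)$ is monotone on each side of $z$. If it is not coercive, it has a finite limit $\theta$ on one side, as happens for $\varphi(y)=\sqrt{1+y^2}$. Take a system with one unobserved entry, $k=1$ and $h=z$. For every $\epsilon>0$, the estimate $\theta$ is then $\epsilon$-accurate with limiting probability at least $1/2$, although both nodes have degree zero.

**Real-valued worlds.** As in the original proof, possible worlds range over real matrices. If they were confined to $[0,1]$, the prediction $h\equiv1/2$ would have log loss at most $\log2$ in every world. Every node would then be valid with $\theta=0$ and $\epsilon=\log2$.
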